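# Long-time Fano factor of a leaky neuron under Gaussian noise with a Lorentzian floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike count Fano factor $F(t)$ of many sensory neurons grows with the counting time, and this is often read as a sign of $1/f^\alpha$ input noise. That reading rests on a formula for the perfect integrator. We prove its long-time counterpart for the leaky integrate and fire neuron with rectified input and a positive refractory period, at any bias and any noise strength. The noise is stationary and Gaussian. Its spectrum is a Lorentzian, however weak, plus a part that is arbitrary on a bounded band and $O(f^{-4})$ outside it.

For such noise, $F$ consists of the perfect integrator's term, with the slope $\chi$ of the rate curve $r$ as gain, and a second term controlled by the self-convolution of the spectrum. We deduce that $F$ saturates at every bias if and only if it saturates for the perfect integrator and the spectrum is square integrable. At sufficiently low bias, a spectral peak at any nonzero frequency can produce $F\propto t^\alpha$ for any $0<\alpha<1$. However, if $rF/\chi^2$ follows one such power law at every bias, then the integrated spectrum near zero is that of $1/f^\alpha$ noise. We also obtain the Fano factor under $1/f$ noise of fixed variance as its lower cutoff tends to zero.

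## I. Introduction

The input to a neuron in vivo is hard to observe, so its statistics are usually inferred from the spikes. A standard tool is the Fano factor $F(t)$, the variance of the spike count in a window of length $t$ divided by its mean. In visual neurons it rises roughly as a power of $t$ and shows no plateau [2]. What does this say about the noise that the neuron receives?

Sobie, Babul and de Sousa [1] answered this for the perfect integrator. Its Fano factor is an integral of the noise spectrum against the filter $\mathrm{sinc}^2(\pi ft)$, so unbounded growth requires a spectral singularity at zero frequency. Their derivation uses the fact that the count is a linear function of the current. For the leaky integrate and fire (LIF) neuron they relied on simulations, and on the assumption that the same behavior carries over.

Other results for the perfect integrator cover Lorentzian noise [3] and weak Gaussian noise of general spectrum [4]. For the LIF neuron there are approximations for slow Lorentzian noise [5,6], exact spectra for two-state noise [7], and partial differential equations for finite-dimensional Markov noise [8]. There are also exact relations between fluctuation and response [9], and a widely used linear response approximation for the output spectrum [10]. Long memory under fractional noise has been shown mainly by simulation [11]. We know of no earlier proof of the growth law of $F$ for a leaky neuron with long-memory Gaussian input.

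Much more is known when there is no reset. Integrals of pointwise functions of a Gaussian process are treated by Hermite expansion [12], and so are level crossings [13,14]; see also [15]. The closest mathematical precedent is the work of Assaf, Buckley and Feldheim [14], who found the order of the variance of the number of zeros under a mild mixing condition. These methods use an explicit local formula for the quantity being counted. A spike time, in contrast, depends on all earlier spike times.

Here we treat the LIF model of Ref. [1] for every spectrum in the class described in the abstract. Theorem 1 gives the leaky version of the filter formula. It contains a second term, which comes from beats between nearby frequencies anywhere in the spectrum. Theorem 2 shows that this term is really present at low bias, which yields a necessary and sufficient condition for saturation. Theorem 3 gives a criterion that separates $1/f^\alpha$ input, $0<\alpha<1$, from spectra that imitate it. Theorem 4 treats $\alpha=1$ with cutoffs.

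The proofs start from the classical monotonicity of the spike map [16], which makes the count additive up to one spike. Replacing an almost additive quantity by an additive one is an idea familiar from limit theorems for quasimorphisms [17]. We do it by summing the defects over dyadic scales. This gains a full power of the scale, so that any polynomial rate of forgetting is enough. We prove such a rate even for noise that is not ergodic.

Section II sets up the model and this decomposition. Section III proves the general formula. Section IV studies the second term, Section V deals with $1/f$ spectra, and Section VI concludes. Three longer proofs are in the appendices.

## II. The LIF model

We measure time in units of $RC$, voltage in units of $V_{\rm th}$, and current in units of $V_{\rm th}/R$. The circuit equation is
$$
\frac{dV}{dt}=-V+x(t)_+,\qquad x(t)=\mu+\eta(t), \tag{1}
$$
where $\mu\in\mathbb R$ is the bias and $x_+=\max(x,0)$. This is how we read the step function in Eq. (2) of Ref. [1]. When $V$ reaches $1$, a spike is emitted and $V$ is held at $0$ for a refractory period $\tau>0$.

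The neuron is *at rest* if $V=0$ and it is not refractory. Let $N(a,b)$ be the number of spikes in $(a,b]$ for a neuron started at rest at time $a$. It depends only on the input on $[a,b]$, and it is at most $1+(b-a)/\tau$. We put $N(t)=N(0,t)$ and $F(t)=\operatorname{Var}N(t)/\langle N(t)\rangle$. Brackets denote ensemble averages, and $\|X\|^2=\langle|X|^2\rangle$.

### A. The class of noise spectra

The noise $\eta$ is a centered stationary Gaussian process with
$$
\rho(t)=\langle\eta(t)\eta(0)\rangle=\int e^{2\pi ift}S(df),\qquad \sigma^2=\rho(0). \tag{2}
$$

**Definition.** The spectrum is *admissible* if $S=S_0+S_1$, where:

- $S_0$ is a Lorentzian, with covariance $\sigma_0^2e^{-\lambda|t|}$ for some $\sigma_0,\lambda>0$.
- $S_1$ is a finite, symmetric, nonnegative measure. It is arbitrary on some band $[-B,B]$ and has a density bounded by $Cf^{-4}$ outside it.

Thus $S_1$ may contain poles, sharp lines, a static component or a singular continuous part. We write $\eta=\xi+\zeta$ with independent summands, where $\xi$ is an Ornstein–Uhlenbeck process and $\zeta$ has paths in the Sobolev space $H^1_{\rm loc}$.

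Every superposition $\rho(t)=\int e^{-\gamma|t|}m(d\gamma)$, with $m$ a nonzero finite measure on $(0,\lambda]$, is admissible. Indeed, take $\sigma_0^2=\lambda^{-1}\int\gamma\,dm$, and note that $\gamma/(\gamma^2+\omega^2)-\gamma/(\lambda^2+\omega^2)$ is nonnegative and $O(\omega^{-4})$. This covers the construction of $1/f^\alpha$ noise from fluctuators in Ref. [1].

Two integrals of the spectrum will appear:
$$
P(t)=t\int \mathrm{sinc}^2(\pi ft)\,S(df)=\frac1t\Big\|\int_0^t\eta\Big\|^2, \tag{3}
$$
$$
Q(t)=t\iint \mathrm{sinc}^2\big(\pi(f-f')t\big)\,S(df)S(df')=\int\Big(1-\frac{|s|}t\Big)_+\rho(s)^2ds. \tag{4}
$$
For a perfect integrator with rate $r$ and gain $\chi=dr/d\mu$, Eq. (13) of Ref. [1] reads $rF=\chi^2P$.

The function $Q$ is positive and nondecreasing. It is bounded exactly when $S$ has a square integrable density, which we write as $S\in L^2$. Since $|\mathrm{sinc}\,2y|\le|\mathrm{sinc}\,y|$, we have $\int_0^t\rho^2\le Q(2t)\le2Q(t)$. Therefore
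$$
P(t)\le2\int_0^t|\rho|\le C\sqrt{tQ(t)}. \tag{5}
$$
From now on $S$ is admissible and $t\ge1$. Positive constants $c,C$ may depend on $\tau$ and $S$. They may also depend on $\mu$, except in Lemmas 2–4 and Appendices A and B.

### B. The spike count is almost additive

We say that the input shows a *reset pattern* on $[s,s+3\tau]$ if it is negative on the closed first and last thirds of this interval and
$$\int_{s+\tau}^{s+2\tau}e^{-(s+2\tau-v)}x(v)_+\,dv>1.$$
Such inputs form a nonempty open set in the uniform norm.

**Lemma 1.** *For every continuous input:*

1. *$N(a,b)$ is nondecreasing in $x$.*
2. *$|N(a,c)-N(a,b)-N(b,c)|\le1$ for $a\le b\le c$.*
3. *During a reset pattern the neuron fires exactly once and ends at rest, whatever its initial state.*

*Proof.* Let $\Psi(s)$ be the first time $t>s+\tau$ at which $\int_{s+\tau}^te^{-(t-v)}x(v)_+dv=1$, or $\infty$ if there is none. This map is nondecreasing in $s$ and nonincreasing in $x$. The spike times from rest at $a$ are $t_k=\Psi^k(a-\tau)$, $k\ge1$. This proves 1.

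Let $s_k=\Psi^k(b-\tau)$ and $n=N(a,b)$. Then $s_0<t_{n+1}$ and $t_n\le s_1$. Applying $\Psi^k$ gives $s_k\le t_{n+k+1}$ and $t_{n+k}\le s_{k+1}$, which proves 2.

In the first third of a pattern there is no spike, and any refractory period expires. The middle third forces a spike. Its refractory period ends in the last third, where the current vanishes. This proves 3. ∎

By part 2 and Fekete's lemma, the rate $r(\mu)=\lim\langle N(t)\rangle/t$ exists, and $|\langle N(t)\rangle-rt|\le1$.

Define the defect $\Delta_L=N(-L,L)-N(-L,0)-N(0,L)\in\{0,\pm1\}$. Put
$$
Y_0=N(-1,1)-N(-1,0),\qquad Y_l=2^{-l}(\Delta_{2^l}-\Delta_{2^{l-1}})\quad(l\ge1),
$$
$$
Y=\sum_{l\ge0}Y_l=N(0,1)+\sum_{k\ge0}2^{-k-1}\Delta_{2^k}. \tag{6}
$$
The term $Y_l$ depends only on the input on $[-2^l,2^l]$. For any functional $X$, let $X[s]$ be its value on the shifted path $x(s+\cdot)$, and let $J_tX=\int_0^tX[s]\,ds$. The bounded variable $Y$ acts as an instantaneous firing rate.

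**Lemma 2.** *For every continuous input, $|N(t)-J_tY|\le C\sqrt t$. If $\eta$ is ergodic, then $\|N(t)-J_tY\|=o(\sqrt t)$.*

*Proof.* Let $\bar N_L=L^{-1}\int_0^tN(s,s+L)\,ds$ for $L\ge1$. Using $N(s,s+L)=N(s+L)-N(s)+O(1)$ and $N(t+s)=N(t)+N(t,t+s)+O(1)$, we get
$$
\bar N_L=N(t)+\frac1L\int_0^L\big[N(t,t+s)-N(0,s)\big]ds+O(1+t/L). \tag{7}
$$
The definition of $\Delta_L$ gives
$$
\bar N_{2L}=\bar N_L+\frac{J_t\Delta_L}{2L}+\frac1{2L}\int_0^L\big[N(t+s,t+s+L)-N(s,s+L)\big]ds+O(1). \tag{8}
$$
The integral terms in (7) and (8) are $O(L)$ for every path. By stationarity their norms are at most $2w(L)$, where $w(L)=\sup_{s\le L}\|N(s)-rs\|$.

Sum (8) over $L=1,2,\dots,2^{n-1}$ and use (7) with $L=2^n$. This gives
$$
|N(t)-J_tY|\le C(t2^{-n}+2^n),\qquad \|N(t)-J_tY\|\le C\Big(t2^{-n}+\sum_{k\le n}[1+w(2^k)]\Big).
$$
The choice $2^n\asymp\sqrt t$ proves the first claim, and shows that $\langle Y\rangle=r$. If $\eta$ is ergodic, the first claim and the mean ergodic theorem give $w(L)=o(L)$. Taking $2^n\asymp K\sqrt t$ bounds the norm by $C\sqrt t/K+o(\sqrt t)$, and $K$ is arbitrary. ∎

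### C. Loss of memory and response coefficients

For an interval $I$ of length at least $1$, let $\mathcal H_I$ be the closed linear span of $\eta(s)$, $s\in I$. Write $|h|_I^2=\int_I(|h|^2+|h'|^2)$.

**Lemma 3.** *For $h\in H^1(I)$ there is a unique $U_h\in\mathcal H_I$ with $\langle U_h\eta(s)\rangle=h(s)$ on $I$. It satisfies $\|U_h\|\le C(\lambda)\sigma_0^{-1}|h|_I$.*

*Proof.* Extend $h$ to the line by linear ramps of length one. This increases its norm by at most a constant factor. Write $d\xi=-\lambda\xi\,dt+\sigma_0\sqrt{2\lambda}\,dW$ and set
$$W_h=(\sigma_0\sqrt{2\lambda})^{-1}\int(h'+\lambda h)\,dW.$$
Then $\langle W_h\eta(s)\rangle=h(s)$ for all $s$. Let $U_h$ be the projection of $W_h$ onto $\mathcal H_I$. ∎

If $X$ is a square integrable functional of $\eta|_I$, the Cameron–Martin formula [18] states that
$$
\langle X(\eta+h)\rangle=\big\langle X\exp(U_h-\tfrac12\|U_h\|^2)\big\rangle. \tag{9}
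$$
The same holds with $W_h$ in place of $U_h$. Hence the first two derivatives of $\langle X\rangle$ under shifts of the input are
$$d_hX=\langle XU_h\rangle,\qquad d^2_{h,k}X=\langle X(U_hU_k-\langle U_hU_k\rangle)\rangle.$$
We extend them linearly to complex $h,k$. They obey
$$
|d_hX|\le C\|X\|\,|h|_I,\qquad |d^2_{h,k}X|\le C\|X\|\,|h|_I|k|_I. \tag{10}
$$

**Lemma 4.** *Let $x=h+\eta$, where $h$ is deterministic and $|h|,|h'|\le M$. A given interval of length $L\ge1$ contains no reset pattern with probability at most $Ce^{CM^2}L^{-c}$.*

The proof is in Appendix A.

Now $\Delta_L$ is the difference between the counts in $(0,L]$ of two neurons, started at rest at $-L$ and at $0$. If $[-L/2,0]$ contains a pattern, moving the first start to $-L/2$ does not change the state at time $0$. If $[0,L/2]$ contains a pattern, the two neurons agree after time $L/2$. When both hold, $\Delta_L=\Delta_{L/2}$. Therefore
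$$
\Pr(Y_l\ne0)\le Ce^{CM^2}2^{-cl},\qquad 2^l\|Y_l\|\le Ce^{CM^2}2^{-cl}. \tag{11}
$$

By (10) and (11), the series $\sum_l\langle Y_l\rangle$ can be differentiated twice, term by term, along any shift that is bounded and has a bounded derivative. In particular $r$ is a $C^2$ function of $\mu$. With $e_f(s)=e^{2\pi ifs}$, define
$$
\chi=r'(\mu)=\sum_ld_1Y_l,\qquad \kappa(f)=\sum_ld^2_{e_f,e_{-f}}Y_l. \tag{12}
$$
The function $\kappa$ is real, even and continuous, and $\kappa(0)=r''(\mu)$.

This coefficient can be measured. Add a tone $a\cos(2\pi ft+\phi)$ with a uniform random phase to $x$. By Lemma 2 the new rate is still the mean of $Y$, and Taylor's formula shows that it equals
$$
r+\tfrac14\kappa(f)a^2+o(a^2). \tag{13}
$$
Both $\chi$ and $\kappa$ refer to the neuron in the presence of the full noise.

## III. Neuron Fano factor for a general admissible spectrum

### A. Fano factor in the leaky model: Main result

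Let
$$
Q_\kappa(t)=t\iint_{[-B,B]^2}\kappa(f)^2\,\mathrm{sinc}^2\big(\pi(f-f')t\big)\,S(df)S(df'). \tag{14}
$$
Outside the band $S$ has a bounded density, so pairs $(f,f')\notin[-B,B]^2$ contribute only $O(1)$ to $Q$.

**Theorem 1.** *Let $S$ be admissible, $\tau>0$ and $\mu\in\mathbb R$. Then $r>0$ and $\chi>0$, and the following hold as $t\to\infty$.*

*(a) The count follows the integrated noise:*
$$
\Big\|N(t)-rt-\chi\int_0^t\eta\Big\|^2\le CtQ(t). \tag{15}
$$

*(b) If $S\in L^2$, there is a constant $0<D<\infty$ such that*
$$
rF(t)=\chi^2P(t)+D+o(1). \tag{16}
$$

*(c) If $S\notin L^2$, then*
$$
\tfrac12Q_\kappa(t)-o(Q(t))\le rF(t)-\chi^2P(t)\le CQ(t). \tag{17}
$$
*If in addition $\rho(t)\to0$, then $rF=\chi^2P+\frac12Q_\kappa+o(Q)$.*

The condition $\rho\to0$ holds whenever $S$ has a density. Formula (16) is accurate to $o(1)$ even when $P$ diverges, as it does for $1/f^\alpha$ noise with $0<\alpha<1/2$.

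Let $\Pi_q$ be the orthogonal projection onto the $q$th Wiener chaos of $\eta$ [18]. If $S\in L^2$, then $\rho\to0$ and $\eta$ is ergodic. Otherwise $Q\to\infty$. In both cases Lemma 2 gives
$$
\|N(t)-J_tY\|^2=o(tQ). \tag{18}
$$

### B. Fano factor in the leaky model: The linear part

**Lemma 5.** *We have $\chi>0$, and*
$$
\Big\|\Pi_1N(t)-\chi\int_0^t\eta\Big\|^2=o(tQ),\qquad\|\Pi_1N(t)\|^2=\chi^2tP+o(tQ).
$$

*Proof. Step 1: the first estimate.* Write $\eta(s)=\int e_f(s)\,\hat\eta(df)$. For $X$ depending on a bounded interval $I$ we have $\Pi_1X=\int(d_{e_f}X)\,\hat\eta(df)$. This is clear for $X=\eta(s)$, extends to $\mathcal H_I$ by (10), and involves only $\Pi_1X$. So $\Pi_1Y$ has the transfer function $\chi(f)=\sum_ld_{e_f}Y_l$.

For $L\ge1$,
$$|e_f-1|^2_{[-L,L]}\le CL\big[\min(1,f^2L^2)+f^2\big]\le CL^2(|f|+f^2).$$
By (10) and (11), $|\chi(f)-\chi|^2\le C(|f|+f^2)$. Hence
$$
\Big\|J_t\Pi_1Y-\chi\int_0^t\eta\Big\|^2=t^2\!\int|\chi(f)-\chi|^2\mathrm{sinc}^2(\pi ft)\,S(df)\le C+Ct\!\int\min\Big(|f|t,\frac1{|f|t}\Big)S(df).
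$$
This is $o(t)$ by dominated convergence. Together with (18), it proves the first estimate.

*Step 2: the response measure.* By Lemma 1, $d_hN(t)\ge0$ whenever $h\ge0$. Thus $d_hN(t)=\int h\,d\nu_t$ for a finite nonnegative measure $\nu_t$ on $[0,t]$. For $h=\rho(\cdot-v)$ with $v\in[0,t]$ we have $U_h=\eta(v)$. It follows that $\Pi_1N(t)=\int\eta\,d\nu_t$.

Let $m(s)=\partial_\mu\langle N(s)\rangle$. For $s\ge1$, (10) gives $|m(2s)-2m(s)|=|d_1\Delta_s|\le C\sqrt s$, uniformly in $\mu$. So $m(2^ks)/(2^ks)$ converges uniformly in $\mu$. Its limit must be $r'$, and $|m(s)-\chi s|\le C\sqrt s$.

For $1\le s\le t-1$, let $h$ equal $1$ on $[0,s]$, equal $0$ on $[s+1,t]$, and be linear in between. The variable $N(t)-N(0,s)-N(s+1,t)$ is bounded, so (10) gives $\int h\,d\nu_t=m(s)+O(\sqrt t)$. Squeezing indicators between such ramps, and using $\nu_t([0,t])=m(t)$, we obtain
$$
\sup_{0\le s\le t}\big|\nu_t([0,s])-\chi s\big|\le C\sqrt t. \tag{19}
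$$

*Step 3: the second estimate.* Put $\varphi(s)=\int_0^t\rho(s-v)\,dv$. The covariance of $\int_0^t\eta$ with $\Pi_1N(t)-\chi\int_0^t\eta$ equals $\int_0^t\varphi\,(d\nu_t-\chi\,ds)$. Since $\varphi'(s)=\rho(s)-\rho(s-t)$, integration by parts and (19) bound it by $C\sqrt t\int_0^t|\rho|$.

If $Q\to\infty$, this is $O(t\sqrt Q)=o(tQ)$ by (5). If $\rho\in L^2$, then $\int_0^t|\rho|=o(\sqrt t)$, and it is $o(t)$. Expanding the square proves the second estimate.

*Step 4: positivity.* Fix a smooth nonzero $h$ with $0\le h\le1$, supported in $(0,1)$. Let $E$ be the event that reset patterns occupy $[-3\tau,0]$ and $[1,1+3\tau]$. It is unaffected by adding multiples of $h$ to the input.

Consider the count over any interval containing $I=[-3\tau,1+3\tau]$, and add $\epsilon h$ with $\epsilon>0$. On $E$ this count changes by exactly the change in $N(0,1)$. Off $E$ it does not decrease. So the derivative of its mean is at least $d_hX$, where $X=\mathbf 1_EN(0,1)$.

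On $I$ write $\eta=\eta^\perp+Zh$, where $Z=U_h/\|U_h\|^2$ is independent of $\eta^\perp$. Given $\eta^\perp$, the variable $X$ is nondecreasing in $Z$. On $E$ it is at least $1$ for large $Z$. On the open event $E\cap\{x<0\text{ on }[0,1]\}$ it vanishes, and this event has positive probability because $\xi$ has full support. So with positive probability $X$ is a nonconstant function of $Z$, and $d_hX=\|U_h\|^2\langle XZ\rangle>0$.

The integer translates of $h$ sum to at most $1$. Hence $m(t)\ge(t-C)\,d_hX$, and $\chi>0$. ∎

Since $r$ is nonnegative and strictly increasing on $\mathbb R$, it is positive.

### C. Fano factor in the leaky model: The nonlinear part

Let $\omega_L(s)$ be the largest correlation between an element of $\mathcal H_{[-L,L]}$ and an element of $\mathcal H_{[s-L,s+L]}$. We use a standard fact [18, Chap. 4]. If $X$ depends on $\eta|_{[-L,L]}$ and has only chaos components of order at least $q\ge1$, then $|\langle X\,X[s]\rangle|\le\omega_L(s)^q\|X\|^2$.

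**Lemma 6.** *For $L\ge1$ we have $\int_0^t\omega_L^2\le CL^2Q(t)$. If $\rho\to0$, then $\omega_L(s)\to0$ as $s\to\infty$.*

*Proof.* Let $\psi=\rho^2+\rho'^2+\rho''^2$ on $(0,\infty)$, and let $s\ge2L+1$. Take a unit vector $Z\in\mathcal H_{[s-L,s+L]}$ and put $h(v)=\langle Z\eta(v)\rangle$ for $|v|\le L$.

Lemma 3 on $[s-L,s+L]$ gives $h(v)=\langle ZU_{\rho(\cdot-v)}\rangle$ and $h'(v)=-\langle ZU_{\rho'(\cdot-v)}\rangle$. So $h(v)^2+h'(v)^2\le C\int_{s-2L}^{s+2L}\psi$. The projection of $Z$ onto $\mathcal H_{[-L,L]}$ is $U_h$, and a second use of Lemma 3 yields
$$
\omega_L(s)^2\le CL\int_{s-2L}^{s+2L}\psi. \tag{20}
$$

Split $\rho$ into the Lorentzian part, the part from $S_1$ outside the band, and the part $\rho_B$ from $S_1$ inside it. The first two, with their first two derivatives, are square integrable on $(0,\infty)$ and tend to zero. For $j\le2$,
$$
\int_0^t|\rho_B^{(j)}|^2\le\int\Big(1-\frac{|s|}{2t}\Big)_+|\rho_B^{(j)}(s)|^2ds\le(2\pi B)^{2j}Q(2t).
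$$
Thus $\int_0^t\psi\le CQ(t)$. Integrating (20) over $2L+1\le s\le t$, and using $\omega_L\le1$ for smaller $s$, proves the bound.

If $\rho\to0$, then $\rho_B\to0$. The derivatives of the band-limited function $\rho_B$ are convolutions of $\rho_B$ with integrable functions, so they also tend to zero. Hence $\psi\to0$, and (20) applies. ∎

It follows that for $X$ depending on $\eta|_{[-L,L]}$,
$$
\|J_t\Pi_{\ge2}X\|\le CL\|X\|\sqrt{tQ(t)}. \tag{21}
$$
The factor $L$ here is exactly what (11) allows us to sum.

*Proof of Theorem 1.* By (11) and (21), $\|J_t\Pi_{\ge2}Y\|^2\le CtQ$. With (18) and Lemma 5, this proves (a). It also gives
$$\operatorname{Var}N(t)=\chi^2tP+\|J_t\Pi_{\ge2}Y\|^2+o(tQ).$$
Replacing $\langle N(t)\rangle$ by $rt$ changes $F$ by $O((P+Q)/t)$, which is $o(Q)$ by (5). Therefore
$$
rF(t)=\chi^2P(t)+t^{-1}\|J_t\Pi_{\ge2}Y\|^2+o(Q(t)). \tag{22}
$$

*(b)* Let $X$ be a finite partial sum of $\sum_l\Pi_{\ge2}Y_l$. By Lemma 6, $\langle X\,X[s]\rangle$ is integrable in $s$, so $t^{-1}\|J_tX\|^2$ converges. By (21), the rest of the series is small uniformly in $t$. So the middle term of (22) has a finite limit $D$. By (18) and Lemma 5, $D=\lim t^{-1}\operatorname{Var}R$, where $R=N(t)-\chi\int_0^t\eta$.

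Changing the input on a unit interval changes $N(t)$ by at most $5+1/\tau$, by Lemma 1. Choose a smooth $h$ supported in $(0,1)$ with $\chi\int h\ge6+1/\tau$, and put $h_j=h(\cdot-j)$. The variables $Z_j=\exp(W_{h_j}-\frac12\|W_{h_j}\|^2)-1$ are centered, independent and identically distributed. For integers $0\le j\le t-1$, formula (9) gives
$$\langle RZ_j\rangle=\langle R(\eta+h_j)\rangle-\langle R\rangle\le-1.$$
Bessel's inequality gives $\operatorname{Var}R\ge\lfloor t\rfloor/\|Z_0\|^2$. Hence $D>0$.

*(c)* The upper bound follows from (22). We next show that
$$
\|J_t\Pi_2Y\|^2=\tfrac12tQ_\kappa+o(tQ). \tag{23}
$$
Fix $\epsilon>0$. Choose $X_l$, all but finitely many zero, with $\sum_l2^l\|\Pi_2Y_l-X_l\|\le\epsilon$, such that each $X_l$ is a finite linear combination of products $\eta(a)\eta(b)-\rho(a-b)$ with $|a|,|b|\le2^l$.

Let $X=\sum_lX_l$ and $k(f,f')=d^2_{e_f,e_{-f'}}X$. This kernel is a finite sum of complex exponentials, so it is bounded and Lipschitz. Wick's formula gives
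$$
\|J_tX\|^2=\frac{t^2}2\iint|k(f,f')|^2\,\mathrm{sinc}^2\big(\pi(f-f')t\big)\,S(df)S(df').
$$
Restricting to $[-B,B]^2$ costs $O_\epsilon(t)$. Replacing $k(f,f')$ by $k(f,f)$ also costs $O_\epsilon(t)$, because $t^2|y|\,\mathrm{sinc}^2(\pi yt)\le t$. By (10), $|k(f,f)-\kappa(f)|\le C\epsilon$ on the band. By (21), $\|J_t(\Pi_2Y-X)\|\le C\epsilon\sqrt{tQ}$. Since $Q\to\infty$ and $\epsilon$ is arbitrary, (23) follows. The lower bound in (17) follows from (22), (23) and the orthogonality of the chaoses.

Finally, suppose that $\rho\to0$. Lemma 6 gives $\int_0^t\omega_L^3=o(Q)$ for each $L$, so $\|J_t\Pi_{\ge3}Y_l\|^2=o(tQ)$ for each $l$. By (11), (21) and dominated convergence, the same holds for $Y$. This completes (c). ∎

## IV. How a neuron turns fast noise into slow fluctuations

The term $Q_\kappa$ has a simple meaning. By (13), the rate depends on the power of the input near each frequency. The power of a narrow spectral peak fluctuates slowly, and the rate follows it. This mechanism is known as envelope extraction in neurons [19], and it also occurs for pointwise functions of Gaussian processes [20].

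Theorem 1 leaves open whether $\kappa$ vanishes at the frequencies that matter. For zero crossings, such a cancellation does occur at one special frequency [14]. The next theorem excludes it at low bias.

**Theorem 2.** *Let $S$ be admissible and $\tau>0$. As $\mu\to-\infty$, uniformly for $|f|\le B$,*
$$
\frac\chi r\sim\frac{|\mu|}{\sigma^2},\qquad\frac{\kappa(f)}r\sim\frac{\mu^2}{\sigma^4}. \tag{24}
$$
*Consequently:*

*(a) At every sufficiently low bias, $F(t)\asymp P(t)+Q(t)$ as $t\to\infty$.*

*(b) $F(t)$ has a finite limit at every bias if and only if $S\in L^2$ and $P(t)$ has a finite limit. The same holds with "stays bounded" in place of "has a finite limit."*

*Proof.* Equation (24) is proved in Appendix B. It shows that $\kappa_*=\min_{|f|\le B}\kappa(f)$ is positive at low bias, and then $Q_\kappa\ge\kappa_*^2(Q-C)$. Part (a) now follows from Theorem 1(b) and 1(c). Part (b) follows from (a) and (16). ∎

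Part (a) needs no decay of correlations. It identifies the sectors of the spectrum that govern long-time variability at low bias: the neighborhood of zero frequency, and every place where the spectrum fails to be square integrable. By Theorem 1, nothing else can make $F$ grow at any bias.

**A spectrum that imitates $1/f^\alpha$ noise.** Fix $f_0>0$ and $0<\alpha<1$, and put $\beta=(1+\alpha)/2$. Let $S_1$ have density $\big||f|-f_0\big|^{-\beta}$ where $\big||f|-f_0\big|<f_0/2$, and vanish elsewhere.

Near zero frequency this noise is exactly Lorentzian. So $P(t)$ converges, and the formula for the perfect integrator predicts a plateau. However, rescaling near $\pm f_0$ gives
$$
Q(t)\sim2t^\alpha\iint|y|^{-\beta}|y'|^{-\beta}\,\mathrm{sinc}^2\big(\pi(y-y')\big)\,dy\,dy',
$$
and the integral is finite because $1/2<\beta<1$. Frequencies outside any neighborhood of $\pm f_0$ contribute $O(1)$. Theorem 1(c) therefore gives
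$$F(t)\sim\frac{\kappa(f_0)^2}{2r}\,Q(t),$$
which grows as $t^\alpha$, whenever $\kappa(f_0)\ne0$. This includes every sufficiently low bias. Thus a power law at a single bias does not identify the input, however long the recording.

## V. Neuron Fano factor and $1/f$ spectra

### A. Recognizing $1/f^\alpha$ noise for $0<\alpha<1$

The two terms of Theorem 1 depend differently on the bias, and this separates them. Let $c_\alpha=\int|y|^{-\alpha}\,\mathrm{sinc}^2(\pi y)\,dy$.

**Theorem 3.** *Let $S$ be admissible, $\tau>0$, $0<\alpha<1$ and $A>0$. The following are equivalent.*

*(i) At every bias,*
$$
F(t)\sim\frac{r'(\mu)^2}{r(\mu)}\,c_\alpha A\,t^\alpha\qquad(t\to\infty). \tag{25}
$$

*(ii) $S([-f,f])\sim\int_{-f}^fA|y|^{-\alpha}dy$ as $f\to0$, and $Q(t)=o(t^\alpha)$.*

*To obtain (ii), it suffices that (25) hold at two biases: any $\mu_1$, and any $\mu_2$ below a threshold that depends on $\mu_1$, $S$ and $\tau$.*

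*Under (i) or (ii), as $t\to\infty$, the process*
$$s\mapsto\frac{N(st)-rst}{\chi\sqrt{c_\alpha A\,t^{1+\alpha}}}$$
*converges in finite-dimensional distributions to standard fractional Brownian motion with Hurst index $(1+\alpha)/2$.*

*Proof.* We first show that the spectral condition in (ii) is equivalent to $P(t)\sim c_\alpha At^\alpha$. This is the continuous-time form of a theorem of Deligiannidis and Utev [21].

Define the measure $S_t(E)=t^{1-\alpha}S(E/t)$, so that $t^{-\alpha}P(st)=s\int\mathrm{sinc}^2(\pi sy)\,S_t(dy)$. Either condition implies $S_t([-y,y])\le Cy^{1-\alpha}$ for all $y>0$. So the family $S_t$ is vaguely precompact, and these integrals pass to its limits. The spectral condition says that the only limit is $A|y|^{-\alpha}dy$. The condition on $P$ says that every limit has the same integrals as this measure, for all $s>0$. The two statements agree, because these integrals determine a symmetric measure, by uniqueness in the Lévy–Khintchine formula.

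If (ii) holds, Theorem 1 gives (i).

Conversely, assume (25) at $\mu_1$ and $\mu_2$. If $S\in L^2$, then $Q$ is bounded. Otherwise (17) gives
$$
\frac{rF}{\chi^2}\Big|_{\mu_2}-\frac{rF}{\chi^2}\Big|_{\mu_1}\ge\Big[\frac{\kappa_*(\mu_2)^2}{2\chi(\mu_2)^2}-C(\mu_1)-o(1)\Big]Q(t).
$$
By (24), $\kappa_*/\chi\to\infty$ as $\mu_2\to-\infty$. So for low enough $\mu_2$ the bracket eventually exceeds $1$. The left side is $o(t^\alpha)$. Hence $Q=o(t^\alpha)$ in both cases, and Theorem 1 then gives $P\sim c_\alpha At^\alpha$.

For the last claim, (15) lets us replace $N(st)-rst$ by $\chi\int_0^{st}\eta$. After normalization this is a Gaussian process with stationary increments whose variance tends to $s^{1+\alpha}$. ∎

Condition (ii) holds for every admissible density that is asymptotic to $A|f|^{-\alpha}$ at zero and bounded away from zero frequency. Such a density is at most $C(1+|f|^{-\alpha})$. So $t^{1-\alpha}\int\mathrm{sinc}^2(\pi(f-f')t)\,S(df)$ is uniformly bounded, and it tends to zero for each $f'\ne0$. Dominated convergence gives $Q=o(t^\alpha)$.

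For this noise, then, leak, rectification and refractoriness never change the exponent. They enter the leading term only through the noisy rate curve $r(\mu)$.

### B. The logarithmic law for $\alpha=1$

A $1/f$ spectrum needs a lower cutoff. Following Eq. (16) of Ref. [1], take
$$
\rho(t)=\frac{\sigma^2}\Lambda\int_{1/T}^\lambda e^{-\gamma|t|}\frac{d\gamma}\gamma,\qquad\Lambda=\ln(\lambda T). \tag{26}
$$
Theorem 1 describes $t\to\infty$ at fixed $T$. The range $t\le T$ needs a separate statement.

Let $g$ be the noiseless rate curve: $g(x)=1/[\tau+\ln(x/(x-1))]$ for $x>1$, and $g(x)=0$ otherwise. For standard normal $Z,Z'$ with correlation $z$, put
$$\bar g=\langle g(\mu+\sigma Z)\rangle,\qquad G(z)=\operatorname{Cov}\big(g(\mu+\sigma Z),g(\mu+\sigma Z')\big).$$

**Theorem 4.** *Fix $\mu$ and $\sigma,\lambda,\tau>0$, and let the noise have covariance (26). If $t\to\infty$ and $T\ge t$, then*
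$$
F(t)\sim\frac t{\bar g}\,G(z),\qquad z=\frac{P(t)}{\sigma^2t}=\frac{\ln(T/t)+O(1)}\Lambda. \tag{27}
$$

The proof is in Appendix C. It justifies, in this limit, a quasi-static approximation of the kind used in Refs. [5,6].

By Mehler's formula, $G(z)=\sum_{q\ge1}g_q^2z^q$, where $g_q$ are the normalized Hermite coefficients of $g(\mu+\sigma\,\cdot)$. Here $g_1>0$ because $g$ is nondecreasing and nonconstant. Some higher coefficient is nonzero because $g$ is bounded.

For $t=T^{1-o(1)}$ we have $z\to0$, and $F\sim g_1^2tz/\bar g$. This is the logarithmic law, Eq. (17) of Ref. [1], with a modified gain. For $t=T^b$ with $0<b<1$, the linear dependence on $1-b$ is replaced by the strictly convex function $G(1-b)$.

## VI. Conclusions

For Gaussian noise with an admissible spectrum, the filter formula of the perfect integrator survives in the leaky neuron as one of two terms. The other is controlled by the same filter applied to the self-convolution of the spectrum. Under $1/f^\alpha$ noise with $0<\alpha<1$ the first term dominates, which confirms the picture of Ref. [1] at any noise strength. The inference from a growing Fano factor back to $1/f^\alpha$ input can fail at a single bias. It becomes valid, for the integrated spectrum near zero, when the curves $rF/\chi^2$ at different biases share one power law as in Theorem 3.

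The results have definite limits. They are asymptotic in time and concern the ensemble Fano factor. The coefficients $\chi$, $\kappa$ and $D$ are not obtained in closed form. We give no numerical value for how low the bias must be in Theorems 2 and 3. The proofs use the Lorentzian floor, the rectification and the refractory period, and they do not cover adaptation or non-Gaussian input.

## Appendix A: Waiting time for a reset pattern

We prove Lemma 4. The interval contains $n=\lfloor L/(1+3\tau)\rfloor$ consecutive windows $I_j=[s_j,s_j+1+3\tau]$, and we may assume $n\ge2$. On $I_j$ write
$$\xi(s)=\xi(s_j)e^{-\lambda(s-s_j)}+\xi_j(s).$$
Here $\xi_j$ is an Ornstein–Uhlenbeck process started at zero. It is independent of the $\sigma$-field $\mathcal F_j$ generated by $\zeta$ and by $\xi$ up to time $s_j$. Since it has full support, $\xi_j$ alone shows a pattern on the last $3\tau$ of $I_j$ with some probability $p>0$.

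The function $x-\xi_j$ is $\mathcal F_j$-measurable. Multiply it by a ramp that vanishes at $s_j$ and equals $1$ after $s_j+1$. The product is a Cameron–Martin shift for $\xi_j$, with squared norm at most $C_1(M^2+K_j)$, where $K_j=\xi(s_j)^2+|\zeta|_{I_j}^2$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$
\Pr(x\text{ shows a pattern on the last }3\tau\text{ of }I_j\mid\mathcal F_j)\ge p^2e^{-C_1(M^2+K_j)}.
$$

Call $I_j$ good if $K_j\le(\ln n)/(2C_1)$. Each $K_j$ is the squared norm of a Gaussian vector whose law does not depend on $j$. By Fernique's theorem, $\langle e^{\epsilon K_j}\rangle\le C$ for some $\epsilon>0$. By convexity the average $\bar K$ of the $K_j$ obeys the same bound, whatever their dependence. If fewer than $n/2$ windows are good, then $\bar K\ge(\ln n)/(4C_1)$. This has probability at most $Cn^{-c}$.

Whether $I_j$ is good is determined by $\mathcal F_j$. A good window shows the pattern with conditional probability at least $q=p^2e^{-C_1M^2}n^{-1/2}$. So the probability that there are at least $n/2$ good windows and all of them fail is at most
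$$(1-q)^{n/2}\le\frac2{qn}\le Ce^{C_1M^2}n^{-1/2}.$$
Adding the two bounds proves the lemma. ∎

## Appendix B: Response coefficients at low bias

We prove (24). Put $u=-\mu\to\infty$ and $p_u=e^{-u^2/2\sigma^2}$. Call a quantity *negligible* if it is $O(p_ue^{-cu^2})$ for some $c>0$. Call a time $s$ *active* if $\eta(s)>u$. Current flows only at active times.

We use the Borell–TIS inequality [22]. If a continuous centered Gaussian field $X$ on a compact set has variance at most $v$, then $\Pr(\sup X>\langle\sup X\rangle+y)\le e^{-y^2/2v}$ for $y>0$.

*Step 1: the rate is not negligible.* Fix $\epsilon>0$, and choose $s_0>0$ with $(1+3\epsilon)\rho\ge(1+2\epsilon)\sigma^2$ on $[0,s_0]$. The residual $\eta(s)-\eta(0)\rho(s)/\sigma^2$ is independent of $\eta(0)$. So for large $u$,
$$
\Pr\big(\eta\ge(1+\epsilon)u\text{ on }[0,s_0]\big)\ge\tfrac12\Pr\big(\eta(0)\ge(1+3\epsilon)u\big).
$$
On the event on the left, a neuron is either refractory at time $0$ or fires by time $s_0$, provided $\epsilon u(1-e^{-s_0})>1$. In both cases it has a spike in $(-\tau,s_0]$. Summing over disjoint translates shows that $(\tau+s_0)r$ is at least this probability. Hence $r\ge p_ue^{-o(u^2)}$, and negligible quantities are $o(r)$.

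*Step 2: for each fixed $C_2$, $\Pr(Y_l\ne0)$ is negligible uniformly in $1\le l\le C_2u^2$.* Put $\ell=\lceil u^3\rceil$ and $\delta=e^{-\ell/2}$.

Let $E_1$ be the event that $[-2\ell,2\ell]$ contains two active times at distance at least $1$. For $|s-s'|\ge1$, the variance of $\eta(s)+\eta(s')$ is at most $4\sigma^2-2\sigma_0^2(1-e^{-\lambda})$. Applying Borell–TIS at level $2u$ on $O(\ell^2)$ unit squares shows that $\Pr(E_1)$ is negligible.

Let $E_2$ be the event that, for some integers $a<b$ in $[-2^l,2^l]$, starting at time $a$ from some voltage in $[0,\delta]$ instead of $0$ changes the count in $(a,b]$.

Suppose that $x\le\delta^{-1/2}$ on $[-2^l,2^l]$. By Markov's inequality this fails with probability at most $C2^l\sqrt\delta$. When it holds, $(x+2\sqrt\delta)_+\ge(1+2\delta)x_+$ on that interval. Also $(1+2\delta)(1-\delta)\ge1$. So, up to time $b$, a neuron started at rest with bias $\mu+2\sqrt\delta$ fires its first spike no later than one started at voltage $\delta$ with bias $\mu$. By monotonicity of $\Psi$ the same holds for all later spikes.

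The perturbed count therefore lies between the values of $N(a,b)$ at the two biases. By (10), their means differ by at most $C\sqrt\delta\,(b-a)^{3/2}$. A union bound gives $\Pr(E_2)\le C2^{4l}\sqrt\delta$, which is negligible.

We claim that off $E_1\cup E_2$ we have $\Delta_L=\Delta_1$ for all integers $1\le L\le2^l$, so that $Y_l=0$.

First let $L\ge2\ell$. At least one of $[-2\ell,-\ell-2]$ and $[-\ell,-2]$ has no active time; call its right endpoint $a$. At least one of $[2,\ell]$ and $[\ell+2,2\ell]$ has no active time; call its right endpoint $b$. At times $a$ and $b$, any neuron started earlier at rest is not refractory and has $V\le\delta$. Off $E_2$, the counts in $\Delta_L$ are thus exactly additive at $a$ and $b$, and
$$\Delta_L=N(a,b)-N(a,0)-N(0,b).$$
For $L<2\ell$ this holds trivially with $a=-L$ and $b=L$. In both cases $[-1,1]\subset[a,b]\subset[-2\ell,2\ell]$.

If $(a,0)$ or $(0,b)$ has no active time, this expression vanishes, and so does $\Delta_1$. Otherwise, off $E_1$, all active times in $[a,b]$ lie in $(-1,1)$, and the expression equals $\Delta_1$. This proves the claim.

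*Step 3: only $Y_0$ matters.* Let $1<p\le2$, $l\ge1$ and $|f|\le B$. We have $|Y_l|\le2^{1-l}$. Hölder's inequality, Lemma 3 and the equivalence of Gaussian moments give
$$
|\langle Y_l\rangle|+|d_1Y_l|+|d^2_{e_f,e_{-f}}Y_l|\le C_p\Pr(Y_l\ne0)^{1/p}.
$$
By (11) with $M=u$, the sum over $l>C_2u^2$ is negligible if $C_2$ is large. By Step 2, the sum over $1\le l\le C_2u^2$ is negligible if $p$ is close enough to $1$. With $U=U_{e_f}$ taken on $[-1,1]$, we have, up to negligible terms,
$$
r=\langle Y_0\rangle,\qquad\chi=\langle Y_0U_1\rangle,\qquad\kappa(f)=\langle Y_0|U|^2\rangle-\|U\|^2\langle Y_0\rangle. \tag{B1}
$$

*Step 4: the value of $U$ at a spike.* The variable $Y_0$ is bounded and nonnegative, and it vanishes unless some $s\in[0,1]$ is active. Fix $\epsilon>0$. Let $E_3$ be the event that some active $s\in[0,1]$ has $|U-e_f(s)u/\sigma^2|>\epsilon u$.

Write $U=e_f(s)\eta(s)/\sigma^2+U^\perp(s)$. The remainder $U^\perp(s)$ is uncorrelated with $\eta(s)$ and has bounded variance. On $E_3$, either $\eta(s)>(1+\epsilon\sigma^2/2)u$, or $Z(s)>\epsilon u/4$ for one of the four processes $Z=\pm\operatorname{Re}U^\perp,\pm\operatorname{Im}U^\perp$.

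The first case has negligible probability by Borell–TIS. In the second case $\eta+\theta Z$ exceeds $(1+\theta\epsilon/4)u$ somewhere, while its variance is at most $\sigma^2+C\theta^2$. For a small fixed $\theta>0$ this also has negligible probability. These bounds are uniform for $|f|\le B$.

By Hölder's inequality, $E_3$ contributes negligibly to (B1). Off $E_3$, whenever $Y_0\ne0$, the modulus $|U|$ is within $\epsilon u$ of $u/\sigma^2$. For $f=0$ the same is true of $U_1$ itself. Since $\|U\|\le C$ and $\epsilon$ is arbitrary, (B1) and Step 1 give (24). ∎

## Appendix C: The $1/f$ spectrum with cutoffs

We prove Theorem 4. Constants here do not depend on $T$ or $t$. From (26), $\rho$ is positive and decreasing on $(0,\infty)$, and
$$
|\rho'(s)|\le\frac{\sigma^2}{\Lambda s},\qquad|\rho''(s)|\le\frac{\sigma^2}{\Lambda s^2},\qquad\rho(0)-\rho(s)\le\frac{C\ln(1+s)}\Lambda. \tag{C1}
$$
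Also $\rho(t)/\sigma^2=[\ln(T/t)+O(1)]/\Lambda$, and $\rho(t)\ge\rho(T)\ge c/\Lambda$.

For $(s,s')$ uniform on $[0,t]^2$, the quantity $\rho(s-s')/\sigma^2$ has mean $z$. By (C1), its mean square distance from $\rho(t)/\sigma^2$ is $O(\Lambda^{-2})$. This gives the formula for $z$ in (27), and $z\ge c/\Lambda$. By passing to subsequences we may assume that either $z$ is bounded below or $z\to0$.

The variance of $\int_0^tg(\mu+\eta(s))\,ds$ is $t^2$ times the mean of $G(\rho(s-s')/\sigma^2)$. It is asymptotic to $t^2G(z)$. If $z$ is bounded below, this follows from the continuity of $G$. If $z\to0$, it follows from $G(y)=g_1^2y+O(y^2)$, because the mean of $\rho^2$ is $O(z^2)$.

Put $L=\min(\Lambda,\sqrt t)$ and $X=N(0,L)/L-g(\mu+\eta(0))$. By (C1) and Dudley's entropy bound [22], the mean oscillation of $\eta$ on $[0,L]$ is $O(\ln\Lambda/\sqrt\Lambda)$. By Lemma 1,
$$g\big(\min_{[0,L]}x\big)-\frac1L\le\frac{N(0,L)}L\le g\big(\max_{[0,L]}x\big)+\frac1L.$$
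Since $g$ is bounded and uniformly continuous, $\|X\|\to0$. By (7),
$$
N(t)=\int_0^tg(\mu+\eta(s))\,ds+J_tX+O(L+t/L).
$$
The last two terms have norm $o(t)$. This gives $\langle N(t)\rangle\sim\bar gt$, and it proves the theorem when $z$ is bounded below.

Now let $z\to0$. Then $t=T^{1-o(1)}$ and $L=\Lambda$, so $L+t/L=o(t\sqrt z)$. Since $\operatorname{Var}J_tX\le2t\|X\|^2\int_0^t\omega_L$, it remains to show that $\int_0^t\omega_L\le Ctz$.

Here $\sigma_0^2\ge c/\Lambda$, so Lemma 3 holds with constant $C\sqrt\Lambda$. For the constant function we can do better. Let $\eta_{\rm s}$ be the independent component of $\eta$ made of the rates $\gamma\le\Lambda^{-3}$, and let $h_0$ be its covariance. Then $h_0(0)\to\sigma^2$ and $|h_0'|\le\sigma^2\Lambda^{-3}$. On $[-L,L]$, the variable $U_{h_0}$ is a projection of $\eta_{\rm s}(0)$, so $\|U_{h_0}\|\le\sigma$. Lemma 3 gives $\|U_{h_0-h_0(0)}\|\le C/\Lambda$. Hence $\|U_1\|\le C$.

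For $s\ge\sqrt t$, repeat the proof of (20), splitting $\rho(\cdot-v)$ into the constant $\rho(s)$ and a remainder. By (C1), the remainder and its first two derivatives are $O(L/\Lambda s)$. We obtain
$$\omega_L(s)\le\|U_1\|^2\rho(s)+C\Lambda^2/s.$$
Since $\rho$ is decreasing, $\int_0^t\rho\le P(t)=\sigma^2tz$. Therefore
$$\int_0^t\omega_L\le\sqrt t+Ctz+C\Lambda^2\ln t\le C'tz.$$
This completes the proof. ∎
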